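# Selecting tail-risk predictors in high dimension: An oracle property at the optimal signal strength with unit-root predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dynamic generalized Pareto regression of Hambuckers, Sun and Trapin, whose shape and autoregressive scale depend on stationary and unit-root predictors. Their oracle theorem covers a fixed number of predictors under high-level conditions on the likelihood. We construct a polynomial-time adaptive $L_1$-regularized estimator and prove its oracle property from primitive conditions. The number of predictors may be exponential in a power of the number of exceedances, the active set may grow, and the exceedance rate may vanish. For every autoregressive root in $[0,1]$, we determine the order of the smallest coefficient that can be selected in high dimension. At this order our estimator misclassifies a vanishing number of predictors relative to the sparsity. It misclassifies none if the sparsity is bounded or the excesses do not feed back into the design.

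## 1 Introduction

Candidate predictors of extreme losses are numerous and often persistent, whereas the losses themselves are rare. Variable selection for tail risk is therefore a high-dimensional problem even when the time series is long.

Hambuckers, Sun and Trapin (2023), henceforth HST, model excess losses by a generalized Pareto distribution (GPD) with predictor-driven shape and scale. Their Theorem 4 is an oracle property for a two-step adaptive $L_1$-regularized maximum likelihood estimator (ALMLE). The number $p$ of predictors and the exceedance rate $\tau$ are fixed. With $T$ observations, active coefficients have order $1$ for stationary predictors and $T^{-1/2}$ for unit roots. HST assume that the Hessian is definite on the whole parameter space and that the score and Hessian converge. They also assume that a misspecified constant-scale fit retains all active shape predictors.

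Subsequent work treats extremes and persistence separately. Sasaki, Tao and Wang (2024) and Chen and Zhou (2026) obtain rates and debiased inference for high-dimensional tail regressions with independent data, one linear index and a convex loss. In linear regression on many unit roots, $s$ of them active, Mei and Shi (2024) bound the $\ell_2$ error of the LASSO by $s^{3/2}/T$ times a power of $\log p$. Chen, Liao, Mei and Shi (2026) prove an oracle property in the linear model, allowing cointegration, for the global solution of a constrained nonconvex problem. None of these results covers a nonconcave likelihood with two indices and a scale recursion.

We prove an oracle property for the HST model when $s^3\log^3(pT)\log^4T=o(\tau T)$, without any of the high-level assumptions above. For a predictor with autoregressive root $\phi$, the critical coefficient size is

$$
\underline\beta(\phi)=\left\{\frac{\log(pT)}{\tau T}\left(1-\phi+\frac{s\log(pT)}{T}\right)\right\}^{1/2}. \tag{1}
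$$

For fixed $\tau$, it has order $\sqrt{\log(pT)/T}$ for stationary predictors and $\sqrt s\log(pT)/T$ for unit roots. Above (1), our estimator makes $o_p(s)$ selection errors without knowing the roots. It selects exactly if $s$ is bounded or there is no feedback. In the remaining case, an extra factor $\sqrt s$ suffices for exact selection. Below (1), every procedure makes more than $s/2$ errors in the worst case, provided for instance that $p\ge\sqrt T$.

Section 2 describes the model. Section 3 gives the assumptions and a globally convergent pilot estimator. Section 4 states the oracle property and the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 Extreme value regression

Let $y_t\ge0$ be the excess of the loss over a threshold, let $I_t=\mathbb 1\{y_t>0\}$, and let $z_t\in\mathbb R^p$ collect the predictors. Everything may depend on $T$ except a constant $C_0\ge2$. We write $|\cdot|$ for the Euclidean and operator norms and for cardinality.

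**Assumption M.1.** The process $(y_t,z_t)$ is adapted to a filtration $(\mathcal F_t)$, and $\pi_t=P(I_t=1\mid\mathcal F_{t-1})\in[\tau/C_0,C_0\tau]$ for some $\tau\in(0,1]$.

Put $n=\tau T$ and $L=\log(pT)$. For $\eta=(a,b)$, the GPD with shape $k=k(a)$ and scale $e^b$ has survival function $e^{-R(y;\eta)}$, where

$$
k(a)=\frac1{2(1+e^{-a})},\qquad R(y;\eta)=\frac1k\log(1+kye^{-b}).
$$

### 2.1 Time-varying peaks over threshold

With $z_t=0$ for $t\le0$ and $b_0=\beta_{2,0}$, define $\eta_t(\beta)=(a_t,b_t)$ by

$$
a_t=\beta_{1,0}+\beta_1'z_{t-1},\qquad b_t=(1-\rho)(\beta_{2,0}+\beta_2'z_{t-1})+\rho b_{t-1}.
$$

The vector $\beta$ includes $\rho$. This is the HST model with the scale coefficients divided by $1-\rho$, which leaves the active set unchanged. Writing $\nabla z_t=z_t-z_{t-1}$, we have

$$
b_t=\beta_{2,0}+\beta_2'z_{t-1}-\sum_{i\ge1}\rho^i\beta_2'\nabla z_{t-i}. \tag{2}
$$

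True values carry the superscript $o$. The active set is $\mathcal A=\{(i,j):j\ge1,\ \beta^o_{i,j}\ne0\}$, and $s\ge1$ is a known upper bound on $|\mathcal A|$.

## 3 Maximum likelihood estimation

### 3.1 Likelihood and assumptions

The log-density of an excess is $\ell(y;\eta)=-b-(1+k)R(y;\eta)$. Let $\psi=\partial_\eta\ell$. With $\dot k=k(1-2k)$, the GPD information matrix is

$$
J(\eta)=\frac1{(1+k)(1+2k)}\begin{pmatrix}2\dot k^2&\dot k\\ \dot k&1+k\end{pmatrix}.
$$

**Assumption M.2.** The distribution function $F_t$ of $y_t$ given $\mathcal F_{t-1}$ and $I_t=1$ is continuous. For some $\delta_T=o(n^{-1/2})$ and all $y>0$,

$$
e^{-\delta_T}\le\frac{-\log(1-F_t(y))}{R(y;\eta_t^o)}\le e^{\delta_T}.
$$

**Assumption M.3.** We have $z_{j,t}=\phi_jz_{j,t-1}+e_{j,t}$ with unknown $\phi_j\in[0,1]$, where $e_t=\sum_{i\ge0}A_i\epsilon_{t-i}$ and $\epsilon_t=0$ for $t\le0$. The filter $(A_i)$ has a causal inverse $(\tilde A_i)$, and both $\sum|A_i|$ and $\sum|\tilde A_i|$ are at most $C_0$. For all $v\in\mathbb R^p$,

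$$
E[e^{v'\epsilon_t}\mid\mathcal F_{t-1}]\le e^{C_0|v|^2},\qquad E[(v'\epsilon_t)^2\mid\mathcal F_{t-1}]\ge|v|^2/C_0.
$$

**Assumption M.4.** We have $|\rho^o|\le1-1/C_0$ and $\sum_{i=1}^2\sum_{j=0}^p\bar d_j^2(\beta^o_{i,j})^2\le C_0$. Here $\bar d_j^2=1$ if $j=0$ or $\phi_j=0$, and $\bar d_j^2=\min\{T,(\log T)/(1-\phi_j)\}$ otherwise.

**Assumption M.5.** $(sL)^3\log^4T=o(n)$.

Let $\mathcal T=\{t\le T:I_t=1\}$ and $N=|\mathcal T|$. The variable $E_t=-\log(1-F_t(y_t))$ is standard exponential given $\mathcal F_{t-1}$ and $I_t=1$. We say there is *no feedback* if the $E_t$, $t\in\mathcal T$, are independent standard exponentials given $\mathcal Z=\sigma(z_t,I_t:t\le T)$. This is assumed only where stated.

**Remark.** Assumption M.2 allows approximately Pareto tails, whereas HST take $\delta_T=0$. In M.3, short-memory dynamics can be placed in the filter, with $\phi_j=0$. Assumption M.4 extends the HST coefficient orders to growing dimension and intermediate roots. Two requirements are stronger than those of HST: the innovations are sub-Gaussian, and $\pi_t$ is comparable to $\tau$.

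### 3.2 A pilot estimator in place of the MLE

HST take their adaptive weights from the unrestricted MLE, which is not identified when $p>N$. We replace it using three devices.

First, we truncate the sum in (2) at $q=\lceil3C_0\log T\rceil$, and write $\eta^q(\beta)$ for the resulting pair of indices. The lags of a predictor form one group with free coefficients, so $\rho$ disappears from the selection problem.

Second, we divide $\{1,\dots,T\}$ into $B=\lceil K_0mL\rceil$ consecutive blocks, each with its own intercepts. Here $m\ge3s$ is a multiple of $s$, and $K_0$ is a large constant depending only on $C_0$. Block lengths lie in $[h,2h]$, where $h=\lfloor T/B\rfloor$. The intercepts absorb the low frequencies that make unit-root designs ill-conditioned. The role of the first $s\log p$ frequencies is already visible in Mei and Shi (2024).

For scalar or bivariate sequences on $\mathcal T$, let $\langle f,f'\rangle$ be the average over $\mathcal T$ of their pointwise inner products, with norm $\|\cdot\|$. Let $V_0$ be the space of block-constant sequences. For $j\ge1$, let $V_j$ be spanned by $z_{j,t-1},\dots,z_{j,t-q-1}$ after subtracting their block means over $\mathcal T$. A working parameter is $\theta=(\theta_{i,j})$ with $i\in\{1,2\}$ and $\theta_{i,j}\in V_j$. Set

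$$
\|\theta\|^2=\sum_{i,j}\|\theta_{i,j}\|^2,\qquad X\theta=\Big(\sum_{j=0}^p\theta_{1,j},\ \sum_{j=0}^p\theta_{2,j}\Big).
$$

The adjoint $X^\top$ consists of the orthogonal projections on the $V_j$. A *group* is a pair $g=(i,j)$ with $j\ge1$.

Third, we replace the score by bounded estimating functions. For $\alpha\in(0,1]$, let

$$
\Psi_\alpha(y;\eta)=\alpha^{-2}\{(\alpha-R(y;\eta))_+-(\alpha-1+e^{-\alpha})\},\qquad \Psi=(\alpha\Psi_1,\Psi_\alpha).
$$

Low GPD quantiles hardly depend on the shape. For small $\alpha$, this makes the mean of $\Psi$ strongly monotone about the truth on a large ball. Identifying a GPD from two quantiles goes back to Pickands (1975). Replacing a nonconcave likelihood by a monotone field follows Juditsky and Nemirovski (2019).

Start from $\theta=0$ and repeat $\lceil\log^2T\rceil$ times

$$
\theta\leftarrow\mathcal H\{\theta-\upsilon X^\top\Psi(y;X\theta)\}. \tag{3}
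$$

The map $\mathcal H$ clips the block intercepts to $[-\Gamma,\Gamma]$ and keeps the $m$ groups of largest norm, as in iterative hard thresholding (Jain, Tewari and Kar, 2014). The pilot $\hat\eta$ is the final value of $X\theta$.

**Theorem 1 (Pilot consistency).** *Under Assumptions M.1–M.5, for each $\varepsilon\in(0,1)$ there are constants $\Gamma,\alpha,\upsilon,m/s$ and $C_\varepsilon$, depending only on $\varepsilon$ and $C_0$, such that*

$$
\liminf_{T\to\infty}P\Big\{\|\hat\eta-\eta^o\|\le C_\varepsilon\sqrt{sL\log T/n}\Big\}\ge1-\varepsilon.
$$

*Proof.* See Appendix A.3.

## 4 Adaptive $L_1$-regularized maximum likelihood estimation

Adaptive weights are due to Zou (2006), and Lee, Shi and Gao (2022) study them with a fixed number of persistent predictors. We combine the group penalty of Yuan and Lin (2006), a quadratic likelihood approximation as in Zou and Li (2008), and the repeated reweighting of Zhang (2013).

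### 4.1 Blocked two-step ALMLE

Put $\hat J_t=J(\hat\eta_t)$ and

$$
Q(\eta)=\tfrac12\langle\eta-\hat\eta,\hat J(\eta-\hat\eta)\rangle-\langle\psi(y;\hat\eta),\eta-\hat\eta\rangle.
$$

Choose $\chi\in[1,s]$ and tuning constants $K,\omega$, and set $\lambda=K\sqrt{\chi L/N}$.

**Step 1.** Start from $\mathcal S=\emptyset$ and repeat $\lceil\log^2T\rceil$ times

$$
\theta\in\arg\min_\theta\Big\{Q(X\theta)+\lambda\sum_{g\notin\mathcal S}\|\theta_g\|\Big\},\qquad \mathcal S\leftarrow\{g:\|\theta_g\|\ge\omega\lambda\}. \tag{4}
$$

Call the final set $\hat{\mathcal A}$.

**Step 2.** Minimize $Q(\eta^q(\beta))$ over the two intercepts, the slopes in $\hat{\mathcal A}$ and $\rho\in[-1,1]$. If $|\hat\rho|\,|\hat\beta_2|<\lambda$, minimize again with $\rho=0$. Call the result $\hat\beta$.

The problems in (4) are convex. For fixed $\rho$, Step 2 is weighted least squares, and its profile is a rational function of $\rho$ of degree $O(q|\hat{\mathcal A}|)$. The procedure therefore runs in polynomial time, up to numerical precision.

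**Assumption L1.** $\min_{(i,j)\in\mathcal A}|\beta^o_{i,j}|/\{\sqrt\chi\,\underline\beta(\phi_j)\}\to\infty$.

**Assumption L2.** With $\iota=|\beta_2^o|$, we have $n\iota^2/(sL)^3\to\infty$. Either $\rho^o=0$ or $n(\rho^o\iota)^2/(\chi L)\to\infty$.

The *oracle coordinates* are the intercepts, the slopes in $\mathcal A$, and $\rho$ if $\rho^o\ne0$. Let $D_t$ be the Jacobian of $\eta_t(\beta)$ at $\beta^o$ in these coordinates. The oracle score and information are

$$
U=\sum_{t\in\mathcal T}D_t'\psi(y_t;\eta_t^o),\qquad H=\sum_{t\in\mathcal T}D_t'J(\eta_t^o)D_t.
$$

Let $\hat H=\sum_{t\in\mathcal T}\hat D_t'\hat J_t\hat D_t$, where $\hat D_t$ is the Jacobian of $\eta_t^q$ at $\hat\beta$ in the selected coordinates.

**Theorem 2 (Oracle property).** *Under Assumptions M.1–M.5 and L1, the tuning constants can be taken as deterministic sequences such that the following hold.*

*(a) Selection error: $|\hat{\mathcal A}\triangle\mathcal A|=o_p(s/\chi)$.*

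*(b) Model selection consistency: $P(\hat{\mathcal A}=\mathcal A)\to1$ if $\chi=s$. Without feedback, this holds for every $\chi$, including $\chi=1$.*

*(c) Oracle expansion: in either case of (b), suppose L2 also holds. Then $\mathbb 1\{\hat\rho=0\}=\mathbb 1\{\rho^o=0\}$ with probability tending to one, and in the oracle coordinates*

$$
\big|H^{1/2}(\hat\beta-\beta^o)-H^{-1/2}U\big|=o_p(1).
$$

*(d) Limiting distribution: under L2 and without feedback, for any deterministic vectors $w\ne0$,*

$$
w'(\hat\beta-\beta^o)\big/(w'\hat H^{-1}w)^{1/2}\xrightarrow{d}N(0,1).
$$

*Proof.* See Appendix A.4.

**Remark.** The tuning sequences depend only on $C_0$ and the rates in the assumptions. For a fixed error probability $\varepsilon$, constants depending on $(\varepsilon,C_0)$ suffice, and the ratio in L1 need only exceed such a constant.

In fixed dimension, if the normalized pair $(H,U)$ converges to $(\Omega_H,S_\psi)$ with $\Omega_H$ invertible, part (c) gives the limit $\Omega_H^{-1}S_\psi$, as in HST. Their coefficient orders satisfy L1. They satisfy L2 as soon as one stationary predictor is active in the scale.

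### 4.2 Optimality of the signal condition

Consider the *Gaussian design*. The $e_t$ are i.i.d. standard normal vectors, and the $I_t$ are i.i.d. Bernoulli$(\tau)$ and independent of them. Given both, the excesses are independent and exactly GPD. This design satisfies M.1–M.3 and has no feedback.

**Theorem 3 (Lower bounds).** *Consider the Gaussian design under M.5.*

*(a) Suppose $\log(p/s)\ge c_*L$ for a constant $c_*>0$, and all roots equal $\phi=\phi_T\in[0,1]$. Fix $\kappa\in(0,1]$ and one of the two equations. Under $P_S$, its slopes equal $\kappa\underline\beta(\phi)$ on a set $S$ of size $s$, and all other coefficients vanish. These laws satisfy M.4 for large $T$. For an absolute constant $C$ and every selector $\tilde S$,*

$$
\limsup_{T\to\infty}\ \min_SP_S\{|\tilde S\triangle S|\le s/2\}\le C\kappa/c_*.
$$

*(b) Under M.4, if $n(\rho^o\iota)^2=O(1)$, no test consistently distinguishes $\rho=\rho^o$ from $\rho=0$, even when all other coefficients are known.*

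*Proof.* See Appendix A.5.

Part (a) shows that (1) cannot be lowered for any root. Part (b) shows that a condition such as L2 is needed. If all active scale predictors are unit roots with the HST coefficient order, then $n\iota^2=O(1)$. The autoregressive term then cannot be selected consistently, although Theorem 2(b) still selects the predictors.

## 5 Conclusion

The oracle property of dynamic extreme value regression extends to far more predictors than observations, under primitive conditions and with a tractable estimator. In high dimension, the order (1) is optimal for selection with $o_p(s)$ errors. It is also optimal for exact selection when $s$ is bounded or there is no feedback. We do not know whether the factor $\sqrt s$ is needed for exact selection when $s\to\infty$ under feedback. Cointegration and data-driven tuning are not treated.

## Appendix A. Proofs

Fix $\varepsilon\in(0,1)$. The tuning constants are chosen in the order $\Gamma,\alpha,\upsilon,m/s,\omega,K$ and stay fixed until the end of A.4. The constants $c,C>0$ depend only on $C_0$, and $c_\Gamma$ also depends on $\Gamma$. Constants implied by $O(\cdot)$ may depend on all tuning constants except $K$. Random bounds are asserted outside events of probability $o(1)$.

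Put $r=\sqrt{B/n}$ and $r_1=r\sqrt{\log T}$. Assumption M.5 gives

$$
B^3\log^4T=o(n),\qquad q=o(h),\qquad \log^2T=o(n/B). \tag{5}
$$

We call $\theta$ *sparse* if it has at most $3m$ nonzero groups.

### A.1 Derivatives of the likelihood and concentration tools

Write $R=k^{-1}S(\log k+\log y-b)$ with $S(u)=\log(1+e^u)$. The first three derivatives of $S$ are bounded by $S$, those of $1/k(a)$ by $1/k(a)$, and those of $\log k(a)$ by a constant. Hence every derivative of order one to three in $(a,b,\log y)$ satisfies

$$
|\partial R|\le CR,\qquad |\partial\ell|\le C(1+R). \tag{6}
$$

In particular, $\log R$ and $\Psi$ are globally Lipschitz in $(a,b,\log y)$. The matrix $J$ is bounded and Lipschitz, and it is uniformly positive definite when $a$ is bounded.

The coefficients of $z_{j,t+i}-z_{j,t}$ on $(e_{j,u})_u$ have modulus at most one. Their absolute sum, and thus their sum of squares, is at most

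$$
2\min\{i,(1-\phi_j)^{-1}\}. \tag{7}
$$

We use four tools, in which $\gamma>0$.

**(T1)** For deterministic $c_u$, the sum $\sum_uc_u'e_u$ is sub-Gaussian with variance proxy $C\sum|c_u|^2$. This also holds for the centred sum given $\mathcal F_{t-1}$, whose conditional variance is at least $c\sum_{u\ge t}|c_u|^2$.

Indeed, the coefficient on $\epsilon_u$ is $\tilde c_u=\sum_iA_i'c_{u+i}$, and $c_u=\sum_i\tilde A_i'\tilde c_{u+i}$. The $\ell_2$ norms of $c$ and $\tilde c$ over $u\ge t$ are therefore comparable, and M.3 applies.

**(T2)** If $e$ is a centred sub-Gaussian vector with variance proxy $C$ and $\mathbf F$ is a deterministic matrix, then

$$
P\{|\mathbf Fe|^2>C'(\operatorname{tr}\mathbf F'\mathbf F+\gamma|\mathbf F|^2)\}\le e^{-\gamma},
$$

with $C'=3C$ (Hsu, Kakade and Zhang, 2012, Theorem 2.1). By (T1), this applies to the stacked vector $(e_1,\dots,e_T)$.

**(T3)** For predictable $w_t\in[0,W]$, with probability at least $1-2e^{-\gamma}$,

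$$
\tfrac12\sum\pi_tw_t-W\gamma\le\sum I_tw_t\le2\sum\pi_tw_t+W\gamma.
$$

This is the exponential supermartingale bound, using $e^u-1\le2u$ and $1-e^{-u}\ge u/2$ on $[0,1]$.

**(T4)** Let $\zeta_t$ be adapted and centred given $\mathcal F_{t-1}$ and $I_t=1$, with $|\zeta_t|\le C(1+E_t)$. For predictable $w_t$, the martingale Bernstein inequality gives

$$
P\Big\{\Big|\sum I_tw_t\zeta_t\Big|>C(\sqrt{V\gamma}+W\gamma),\ \sum I_tw_t^2\le V,\ \max_tI_t|w_t|\le W\Big\}\le2e^{-\gamma}.
$$

Without feedback, this also holds given $\mathcal Z$ for $\mathcal Z$-measurable weights, when $\zeta_t$ is a conditionally centred function of $E_t$ and $\mathcal Z$.

### A.2 The blocked design

Let $d_j^2=\min\{h,(1-\phi_j)^{-1}\}$. For $t$ in block $l$, whose first date is $t_l$, put

$$
x_{j,t}=\big(e_{j,t-1},\dots,e_{j,t-q},\ (z_{j,t-q-1}-z_{j,t_l-q-1})/d_j\big)'.
$$

These vectors are predictable, and their block-demeaned coordinates span $V_j$. Up to a block-constant sequence, $\sum_{i=0}^qc_iz_{j,t-1-i}=v_j'x_{j,t}$, where

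$$
v_{j,u+1}=\sum_{i\le u}c_i\phi_j^{u-i}\quad(0\le u<q),\qquad v_{j,q+1}=d_j\sum_{i\le q}c_i\phi_j^{q-i}. \tag{8}
$$

Write $v'x_t=\sum_jv_j'x_{j,t}$, and let $N_l$ count the exceedances in block $l$.

**Proposition 1.** *If $K_0$ is large, then $cn/B\le N_l\le Cn/B$ for all $l$. Simultaneously for all $v$ with at most $3m$ nonzero components $v_j$, and all block-constant $\mu$,*

$$
\max_{t\le T}|v'x_t|\le C\sqrt B|v|,\qquad \|v'x\|\le C|v|,\qquad \big\||\mu+v'x|\wedge|v|\big\|\ge c|v|. \tag{9}
$$

*Consequently, every sparse $\theta$ satisfies*

$$
c\|\theta\|\le\|X\theta\|\le C\|\theta\|,\qquad \max_{t\in\mathcal T}|(X\theta)_t|\le C\sqrt B\|\theta\|. \tag{10}
$$

*Proof.* The bounds on $N_l$ follow from (T3) with $\gamma=2\log T$.

Cover the unit vectors, support by support, by a net of fixed mesh at most $1/2$. Its log-cardinality is at most $mL$ times a constant depending on the mesh and $C_0$. A large $K_0$ makes this any prescribed small multiple of $B$. The constants below do not depend on the mesh. Fix $v$ in the net and let $f_t=v'x_t$.

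*Upper bounds.* By (7), the coefficients of $f_t$ on $e$ have sum of squares at most $4$. Tool (T1) and a union bound give $\max_t|f_t|\le C\sqrt B$.

Consider the matrix mapping $(e_{j,u})_u$ to the last coordinate of $(x_{j,t})_t$. Its absolute row sums are at most $4d_j$ by (7). In column $u$, the rows with $t_l<u+q+1$ contribute at most $2h/d_j$. The other rows contribute zero if $\phi_j=1$, and otherwise at most

$$
\frac{2h(1-\phi_j^{2h})}{d_j(1-\phi_j^h)}\le\frac{4h}{d_j}.
$$

By Schur's test, the matrix has norm at most $\sqrt{24h}$. The first $q$ coordinates contribute an operator of norm at most $\sqrt q|v_j|$. Applying Cauchy–Schwarz over $j$, we get $f=\mathbf Fe$ with $|\mathbf F|^2\le Ch$ and $\operatorname{tr}\mathbf F'\mathbf F\le4T$.

Tool (T2) with $\gamma=B$ yields $\sum_{t\le T}f_t^2\le CT$. Tool (T3), with $w_t=f_t^2\wedge CB$ and $\gamma=B$, then yields $\sum I_tf_t^2\le C(n+B^2)\le Cn$. Both upper bounds extend from the net at the cost of a factor two.

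*Lower bound.* We use a blockwise small-ball argument, in the spirit of Mendelson (2015) and Simchowitz et al. (2018). Let $h'=\lfloor h/2\rfloor$. For each of the first $h'$ dates $t$ of a block, put $Y_t=f_{t+h'}-f_t$. Since $f_t$ is predictable, (T1) gives

$$
\operatorname{Var}(Y_t\mid\mathcal F_{t-1})\ge c\sum_j\Big(\sum_{i\le q}v_{j,i}^2+\frac{v_{j,q+1}^2}{d_j^2}\sum_{i=0}^{h'-q-1}\phi_j^{2i}\Big)\ge c.
$$

The centred conditional fourth moment is at most $C$, so $E[Y_t^4\mid\mathcal F_{t-1}]\le CE[Y_t^2\mid\mathcal F_{t-1}]^2$. The Paley–Zygmund inequality gives $E[Y_t^2\wedge1\mid\mathcal F_{t-1}]\ge c$. Azuma's inequality for the $B$ block averages now gives $\sum_tY_t^2\wedge1\ge cT$, except with probability $e^{-cB}$.

For block-constant $\mu$,

$$
Y_t^2\wedge1\le2\{(\mu_t+f_t)^2\wedge1\}+2\{(\mu_t+f_{t+h'})^2\wedge1\}.
$$

Thus $\sum_{t\le T}(\mu_t+f_t)^2\wedge1\ge cT$ for all $\mu$ and all net points. Apply (T3) with $\gamma=4B\log T$ to every net point and every $\mu$ with values in $T^{-1}\mathbb Z\cap[-T,T]$. This gives $\||\mu+f|\wedge1\|\ge c$.

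Clipping and rounding extend this bound to all $\mu$, because $\max|f_t|\le T-1$. The left side is $1$-Lipschitz in $f$. A sufficiently small mesh therefore extends the bound to all unit $v$, and (9) follows by homogeneity.

Finally, consider one equation. If $\theta_j$ is the block-demeaned version of $v_j'x_j$, then (9) gives $c|v_j|\le\|\theta_j\|\le C|v_j|$. The same comparison holds between $\|\sum_{j\ge1}\theta_j\|$ and $|v|$, and this sum is orthogonal to $V_0$. Moreover, $X\theta=\mu+v'x$ with $\|\mu\|\le C\|\theta\|$ and $\max|\mu_t|\le C\sqrt B\|\mu\|$. This proves (10). ∎

Put $\eta^*=\eta^q(\beta^o)$. On $\mathcal T$ we have $\eta^*=X\theta^*$, where $\theta^*$ has its nonzero groups in $\mathcal A$ and its intercepts are the block means of $\eta^*$.

**Proposition 2.** *We have $\max_t|\eta_t^*-\eta_t^o|\le1/T$, and $\|\theta^*_{i,j}\|\ge cd_j|\beta^o_{i,j}|$ for $j\ge1$. For some $\Gamma=\Gamma(\varepsilon,C_0)$, the event*

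$$
\Omega=\Big\{\max_lN_l^{-1}\sum_{t\in\text{block }l}I_t|\eta_t^*|^2\le\Gamma^2\Big\}
$$

*has probability at least $1-\varepsilon-o(1)$.*

*Proof.* By (7) and (T1), $\max_t|\beta_2^{o\prime}\nabla z_t|\le C\sqrt{\log T}$. Since $|\rho^o|^q\le T^{-3}$, the first claim follows.

For the second claim, consider a slope equal to one, with $\rho=\rho^o$ in the scale and $\rho=0$ in the shape. Its lag coefficients are $c_i=(1-\rho)\rho^i$ for $i<q$ and $c_q=\rho^q$. If $\phi_j\le1-1/(2C_0)$, then $|v_j|\ge1-\rho\ge cd_j$.

Otherwise $|\rho/\phi_j|\le1-c$, so $\sum_{i\le u}\rho^i\phi_j^{u-i}\ge c\phi_j^u$. Replacing $c_q$ by $(1-\rho)\rho^q$ changes $v_j$ by $o(1)$. After this replacement, (8) gives

$$
|v_j|^2\ge c\Big(\sum_{u<q}\phi_j^{2u}+d_j^2\phi_j^{2q}\Big)\ge cd_j^2/2.
$$

Proposition 1 transfers the bound to $\|\theta^*_{i,j}\|$.

For the last claim, split $\beta_i^{o\prime}z_t$ into three parts.

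- The predictors with $\bar d_j^2=T$ give a process whose increments over $u$ periods have variance proxy $Cu/T$. By Dudley's entropy bound, its maximum has expectation at most $C$.
- The other predictors with $\phi_j>0$ give variance proxy $C/\log T$ at each date. Their maximum is at most $C$ by a union bound.
- The predictors with $\phi_j=0$ contribute to $\eta_t^*$ terms $w_t=\sum_uc_u'e_{t-u}$ with $\sum|c_u|\le C$. Tools (T1) and (T2) give $\max w_t^2\le C\log T$ and $\sum_{\text{block}}w_t^2\le Ch$ in every block. By (T3), $\sum_{\text{block}}I_tw_t^2\le C(n/B+\log^2T)\le Cn/B$.

The lag weights have absolute sum at most $C$, so the first two bounds also hold for the contributions to $\eta^*$. Markov's inequality for the first part determines $\Gamma$. ∎

From now on we work on $\Omega$.

### A.3 Pilot estimator: Proofs

Let $\Lambda(k,w)=\log\{(e^{kw}-1)/k\}$ and $k_t^*=k(a_t^*)$. Define $\log y_t^*=b_t^*+\Lambda(k_t^*,E_t)$. Conditionally, $y_t^*$ is exactly GPD with parameter $\eta_t^*$.

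By M.2, (6) and Proposition 2, $|\log R(y_t;\eta_t^*)-\log E_t|\le\delta:=\delta_T+C/T$. Since $w\,\partial_w\Lambda\le1+w$,

$$
|\log y_t-\log y_t^*|\le C\delta(1+E_t). \tag{11}
$$

Also $\max_{\mathcal T}E_t\le2\log T$. Because $E\sum I_t(1+E_t)^4\le Cn$, we have $\delta\|(1+E)^2\|=o(n^{-1/2})$.

Let $M_t(f_t)$ be the mean of $\Psi(Y;\eta_t^*+f_t)$ when $Y$ is GPD with parameter $\eta_t^*$. Put $J_t^*=J(\eta_t^*)$. By (10), $\|\theta^*\|\le C_1\Gamma$ for some $C_1=C_1(C_0)$. Call $\Delta$ *admissible* if it is sparse, $\|\Delta\|\le C_1\Gamma$, and its intercepts lie in $[-2\Gamma,2\Gamma]$.

**Proposition 3.** *Every sparse $\theta$ satisfies $\langle X\theta,J^*X\theta\rangle\ge c_\Gamma\|\theta\|^2$. If $\alpha$ is small enough, depending only on $\Gamma$ and $C_0$, then every admissible $\Delta$ satisfies*

$$
\langle M(X\Delta),X\Delta\rangle\ge\alpha c_\Gamma\|\Delta\|^2.
$$

*Proof.* Write $\Delta=(\Delta_1,\Delta_2)$ by equation and $X\Delta=(f_1,f_2)$. Let $\mathcal G=\{t\in\mathcal T:|\eta_t^*|\le A\}$. In each block, a fraction at most $\Gamma^2/A^2$ of the exceedances lies outside $\mathcal G$. Take $A$ to be a large multiple of $\Gamma$, and put $Z_i=\|\mathbb 1_{\mathcal G}(|f_i|\wedge1)\|$.

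Let $\Delta_{i,+}$ be the non-intercept part of $\Delta_i$. The last bound in (9) survives restriction to $\mathcal G$ with half its constant. Since $|v|\le C\Gamma$, this gives $Z_i\ge c_\Gamma\|\Delta_{i,+}\|$. The intercept bound and the triangle inequality give $Z_i\ge c_\Gamma\|\Delta_{i,0}\|-C\|\Delta_{i,+}\|$. Together these yield

$$
Z_i\ge c_\Gamma\|\Delta_i\|. \tag{12}
$$

Every sparse vector has a nonzero admissible multiple, and $J_t^*\succeq c_\Gamma I$ on $\mathcal G$. This proves the first claim.

For the second claim, fix a date and suppress it. Let $F$ be the distribution function of $\log y^*-b^*$. Its density satisfies

$$
e^u\exp(-\tfrac32e^u)\le F'(u)\le e^u\wedge1.
$$

Put $\Delta_k=k(a^*+f_1)-k^*$ and $\Lambda_w=\Lambda(k^*+\Delta_k,w)-\Lambda(k^*,w)$. The derivative $\partial_k\Lambda$ is the mean of the increasing density proportional to $e^{ku}$ on $[0,w]$. Hence $\Lambda_w$ has the sign of $\Delta_k$, and $w|\Delta_k|/2\le|\Lambda_w|\le w|\Delta_k|$.

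Because $(\alpha-R)_+=\int_0^\alpha\mathbb 1\{R\le w\}\,dw$, the mean of $\Psi_\alpha$ is

$$
m_\alpha(f_1,f_2)=\alpha^{-2}\int_0^\alpha\big\{F(\Lambda(k^*,w)+f_2+\Lambda_w)-F(\Lambda(k^*,w))\big\}\,dw.
$$

For $w\le1$ we have $e^{\Lambda(k^*,w)}\in[w,2w]$ and $|\Lambda_w|\le1/2$. If $|f_2|\le1$, the integrand is therefore $f_2+\Lambda_w$ times a number in $[cw,Cw]$. It follows that $f_2m_\alpha\ge cf_2^2-C\alpha|f_1f_2|$. If $|f_2|\ge1$, monotonicity in $f_2$ gives $\operatorname{sgn}(f_2)m_\alpha\ge c$. In both cases,

$$
f_2m_\alpha\ge c(f_2^2\wedge1)-C\alpha^2f_1^2.
$$

Similarly, $f_1m_1(f_1,0)\ge c|f_1\Delta_k|$ and $|m_1(f_1,f_2)-m_1(f_1,0)|\le|f_2|$. On $\mathcal G$ we have $|\Delta_k|\ge c_\Gamma(|f_1|\wedge1)$, so

$$
f_1m_1\ge c_\Gamma\mathbb 1_{\mathcal G}(f_1^2\wedge1)-|f_1f_2|.
$$

Averaging and using (10) and (12), we obtain

$$
\langle M(X\Delta),X\Delta\rangle\ge(\alpha c_\Gamma-C\alpha^2)\|\Delta_1\|^2+c_\Gamma\|\Delta_2\|^2-C\alpha\|\Delta_1\|\|\Delta_2\|.
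$$

The cross term is at most $\frac12c_\Gamma\|\Delta_2\|^2+C\alpha^2c_\Gamma^{-1}\|\Delta_1\|^2$. A small $\alpha$ completes the proof. ∎

**Nets.** For sparse $\theta$, each coordinate of $(X\theta)_t$ equals $\sqrt B\mu_l+v'x_t$ on block $l$, with $|(\mu,v)|\le C\|\theta\|$. For deterministic $(\mu,v)$ this sequence is predictable. Its norm is at most $C|(\mu,v)|$ and its maximum is at most $C\sqrt B|(\mu,v)|$. Bounded sets of such sparse coefficients have deterministic nets of log-cardinality $O(B)$ at mesh $1/4$, and $O(B\log T)$ at mesh $1/T$. Uniform bounds over sparse vectors below use these nets.

**Proof of Theorem 1.** Uniformly over admissible $\Delta$ and sparse $\theta$ with $\|\theta\|\le1$,

$$
\langle\Psi(y;\eta^*+X\Delta)-M(X\Delta),X\theta\rangle=O(r_1). \tag{13}
$$

To see this with $y^*$ in place of $y$, apply (T4) on the product of two nets of mesh $1/T$, with $V=O(n)$, $W=O(\sqrt B)$ and $\gamma=O(B\log T)$. The Lipschitz property of $\Psi$ extends the bound beyond the nets. By (11), it also allows $y^*$ to be replaced by $y$.

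Let $\theta$ be an iterate of (3) for which $\Delta=\theta-\theta^*$ is admissible. Put $\vartheta=\theta-\upsilon X^\top\Psi(y;X\theta)$, and let $\mathcal K$ be the groups retained by $\mathcal H$. Let $\mathcal J$ consist of the intercepts and the at most $3m$ groups in $\mathcal K$, $\mathcal A$ or the support of $\theta$.

By (13), $(X^\top\Psi)_{\mathcal J}=G+O(r_1)$ with $G=(X^\top M(X\Delta))_{\mathcal J}$. Proposition 3 gives $\langle G,\Delta\rangle\ge\kappa_1\|\Delta\|^2$. The Lipschitz property and $M(0)=0$ give $\|G\|\le K_1\|\Delta\|$. Here $0<\kappa_1<K_1$ depend only on $\Gamma$ and $C_0$. With $\upsilon=\kappa_1/K_1^2$,

$$
\|(\vartheta-\theta^*)_{\mathcal J}\|\le(1-\kappa_1^2/K_1^2)^{1/2}\|\Delta\|+O(r_1).
$$

Discarded groups are no larger than retained ones, so $\|\vartheta_{\mathcal A\setminus\mathcal K}\|^2\le(s/m)\|\vartheta_{\mathcal K\setminus\mathcal A}\|^2$. Clipping cannot increase the intercept error, since the intercepts of $\theta^*$ lie in $[-\Gamma,\Gamma]$. Hence

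$$
\|\mathcal H\vartheta-\theta^*\|\le(1+\sqrt{s/m})\|(\vartheta-\theta^*)_{\mathcal J}\|\le\varrho\|\Delta\|+O(r_1),
$$

where $\varrho<1$ if $m/s$ is large. The initial error is admissible, and this inequality preserves admissibility for large $T$. The final error is therefore $O(r_1)$. The theorem follows from (10) and Proposition 2. ∎

### A.4 ALMLE: Proofs

Put $\psi_t^*=\psi(y_t^*;\eta_t^*)$ and $\xi=\psi(y;\hat\eta)+\hat J(\hat\eta-\eta^*)$. Then

$$
Q(\eta^*+f)-Q(\eta^*)=\tfrac12\langle f,\hat Jf\rangle-\langle\xi,f\rangle. \tag{14}
$$

**Proposition 4.** *Uniformly over sparse $\theta$ with $\|\theta\|=1$,*

$$
\langle\psi^*,X\theta\rangle=O(r),\qquad \langle\xi-\psi^*,X\theta\rangle=o(n^{-1/2}),\qquad \langle X\theta,\hat JX\theta\rangle\ge c_\Gamma.
$$

*Moreover, $r\max_t|\hat J_t-J_t^*|=o(n^{-1/2})$.*

*Proof.* The first bound is (T4) on a $1/4$-net, with $V=O(n)$, $W=O(\sqrt B)$ and $\gamma=O(B)$.

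Let $f=\hat\eta-\eta^*$. We have $\|f\|=O(r_1)$ and $\max|f_t|=O(\sqrt Br_1)=o(1)$. The claims about $\hat J$ follow from (5), Proposition 3 and the Lipschitz property of $J$.

By (6), (11) and Taylor's theorem,

$$
\xi_t-\psi_t^*=\{\partial_\eta\psi(y_t^*;\eta_t^*)+J_t^*\}f_t+O(|f_t|^2\log T)+O(\delta(1+E_t)^2).
$$

The matrix in braces is conditionally centred by the information identity. Apply (T4) to its bilinear form on two $1/4$-nets, with $V=O(nB)$, $W=O(B)$ and $\gamma=O(B)$. The form is $O(B/\sqrt n)$ on sparse unit vectors. By (10) and (5),

$$
\langle\xi-\psi^*,X\theta\rangle=O\big(Br_1/\sqrt n+\sqrt Br_1^2\log T\big)+o(n^{-1/2})=o(n^{-1/2}).\qquad∎
$$

**Proof of Theorem 2.**

*The restricted fit.* Let $X_{\mathcal A}$ be the restriction of $X$ to the intercepts and the groups in $\mathcal A$. Let $\tilde\theta$ minimize $Q(X\theta)$ on that subspace. Let $G$ be the gradient of $Q(X\theta)$ at $\tilde\theta$, which vanishes on the subspace. Put

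$$
\bar\Delta=(X_{\mathcal A}^\top J^*X_{\mathcal A})^{-1}X_{\mathcal A}^\top\psi^*.
$$

By (14) and Propositions 3 and 4, $\|\bar\Delta\|=O(r)$ and

$$
\tilde\theta-\theta^*=\bar\Delta+o(n^{-1/2}),\qquad G_{\mathcal J}=\{X^\top(J^*X\bar\Delta-\psi^*)\}_{\mathcal J}+o(n^{-1/2}), \tag{15}
$$

uniformly over sets $\mathcal J$ of at most $s$ groups. In particular, $\|G_{\mathcal J}\|=O(r)$. Define

$$
\mathcal B_1=\{g:\|G_g\|>\lambda/2\},\qquad \mathcal B_2=\{g\in\mathcal A:\|\tilde\theta_g-\theta_g^*\|>\lambda\},
$$

and $\nu=\|G_{\mathcal B_1}\|^2/\lambda^2+|\mathcal B_2|$. For large $K$, the bound on $\|G_{\mathcal J}\|$ rules out $|\mathcal B_1|\ge s$. Hence, for large $K$,

$$
\nu=O(r^2/\lambda^2)\le\varepsilon s/(4\chi). \tag{16}
$$

Without feedback we claim that $\nu=0$. For a unit vector $u$ in any one group, each of $\langle u,\bar\Delta\rangle$ and $\langle Xu,J^*X\bar\Delta-\psi^*\rangle$ equals $\langle\psi^*,X\theta^u\rangle$ for some sparse, $\mathcal Z$-measurable $\theta^u$ with $\|\theta^u\|=O(1)$. The $1/2$-nets of all groups contain at most $2p\cdot5^{q+1}$ points. Conditionally on $\mathcal Z$, (T4) with $\gamma=O(L)$ bounds these quantities by

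$$
O(\sqrt{L/n}+\sqrt BL/n)=O(\sqrt{L/n}).
$$

By (15), $\mathcal B_1$ and $\mathcal B_2$ are empty for large $K$.

*Parts (a) and (b).* We adapt the contraction argument of Zhang (2013). Since $d_j^{-2}=O(1-\phi_j+sL/T)$, Proposition 2 and L1 give $\|\theta_g^*\|\ge(2\omega+1)\lambda$ on $\mathcal A$.

Consider a round of (4) for which $\mathcal M=\mathcal S\triangle\mathcal A$ has at most $s$ elements. This is true in the first round. Let $\Delta=\theta-\tilde\theta$ and $\mathcal U=\mathcal A\cup\mathcal M\cup\mathcal B_1$. Comparing the objective at $\theta$ and $\tilde\theta$ gives

$$
\tfrac12\langle X\Delta,\hat JX\Delta\rangle+\frac\lambda2\sum_{g\notin\mathcal U}\|\Delta_g\|\le\lambda(\sqrt{|\mathcal M|}+\sqrt\nu)\|\Delta\|. \tag{17}
$$

Thus $\sum_{g\notin\mathcal U}\|\Delta_g\|\le3\sqrt s\|\Delta\|$.

As in Bickel, Ritov and Tsybakov (2009), sort the groups outside $\mathcal U$ by decreasing norm and split them into sets of $m$. The first set, together with $\mathcal U$ and the intercepts, carries a sparse vector. The norms of the remaining pieces sum to at most $3\sqrt{s/m}\|\Delta\|$. For large $m/s$, (10) and Proposition 4 therefore give $\langle X\Delta,\hat JX\Delta\rangle\ge c_\Gamma\|\Delta\|^2$.

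By (17), a suitable $\omega=\omega(\Gamma,C_0)$ satisfies

$$
\|\Delta\|\le\tfrac12\omega\lambda(\sqrt{|\mathcal M|}+\sqrt\nu).
$$

Every group outside $\mathcal B_2$ that is misclassified after this round has $\|\Delta_g\|\ge\omega\lambda$. The new number of errors is consequently at most

$$
|\mathcal B_2|+\|\Delta\|^2/(\omega\lambda)^2\le\tfrac12|\mathcal M|+\tfrac32\nu\le s.
$$

Iterating gives $|\hat{\mathcal A}\triangle\mathcal A|\le s/T+3\nu$. By (16), this is less than $\varepsilon s/\chi$ for large $T$. It is less than one if $\chi=s$ or $\nu=0$.

*Part (c).* Work on $\{\hat{\mathcal A}=\mathcal A\}$, and consider first the fit with $\rho$ free. For now, include $\rho$ among the coordinates defining $D,H,U$. Put $\hat u=\hat\beta-\beta^o$ and $f=\eta^q(\hat\beta)-\eta^*$. Since $f$ lies in the range of $X_{\mathcal A}$, (14) and Proposition 4 give $\|f\|=O(r)$.

By (8) and (9), the coefficient vectors of $z_{t-1}$ and $z_{t-2}$ in any element of this range are bounded by $C$ times its norm. In the scale equation of $\eta^q(\beta)$, these vectors are $c_0=(1-\rho)\beta_2$ and $c_1=\rho c_0$. The identity

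$$
(\hat\rho-\rho^o)c_0^o=(\hat c_1-c_1^o)-\hat\rho(\hat c_0-c_0^o)
$$

gives $\iota|\hat\rho-\rho^o|=O(r)$. By L2, $\hat\rho-\rho^o\to0$. Hence $\hat\rho$ is interior and $|\hat\beta_2-\beta_2^o|=O(r)$.

Let $D^*$ be the Jacobian of $\eta^q$ at $\beta^o$. For a direction $u$ with scale-slope part $u_2$ and autoregressive part $u_\rho$, differentiating $c_0$ and $c_1$ gives in the same way

$$
|u_2|+\iota|u_\rho|\le C\|D^*u\|. \tag{18}
$$

If $D^*u=0$, the shape slopes of $u$ also vanish, and then so do its intercepts. Thus $D^*$ is injective.

The only nonlinear part of $\eta^q$ is $-\sum_{i\le q}\rho^i\beta_2'\nabla z_{t-i}$. By (7) and (T1), the active coordinates of $\nabla z_t$ have Euclidean norm at most $C\sqrt B$ for all $t$. Put $\zeta=\sqrt Br/\iota$. Assumption L2 gives $\zeta r=o(n^{-1/2})$ and $\zeta=o(1)$. Differentiating the nonlinear part and using (18), we obtain, uniformly in $u$,

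$$
\|(\hat D-D^*)u\|=O(\zeta)\|D^*u\|,\qquad \|f-D^*\hat u\|=O(\zeta r).
$$

The terms with $i>q$ give $\|(D-D^*)u\|=O(1/T)\|D^*u\|$.

The first-order condition is $\langle\hat Du,\hat Jf-\xi\rangle=0$ for all $u$. The vectors $\hat Du$ and $D^*u$ lie in the range of $X_{\mathcal A}$. Proposition 4 and the preceding bounds therefore yield

$$
\langle D^*u,J^*D^*\hat u-\psi^*\rangle=o(n^{-1/2})\|D^*u\|. \tag{19}
$$

Next, $\max_t|J(\eta_t^o)-J_t^*|=O(1/T)$ and $\|\psi^*\|=O(\log T)$. By (6) and (11), $\|\psi(y;\eta^o)-\psi^*\|=o(n^{-1/2})$. So (19) remains true with $D$, $J(\eta^o)$ and $\psi(y;\eta^o)$. The same bounds give, uniformly in $u$,

$$
u'\hat Hu\sim u'Hu\sim N\langle D^*u,J^*D^*u\rangle\asymp n\|D^*u\|^2. \tag{20}
$$

Hence $|u'(H\hat u-U)|=o(1)(u'Hu)^{1/2}$ for all $u$, which is the stated expansion. When $\rho^o=0$, the same argument applies to the fit with $\rho$ fixed at zero, where there is no nonlinear part.

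*Normality.* Suppose there is no feedback, and take $u=H^{-1}w$, which is $\mathcal Z$-measurable. For either fit,

$$
w'\hat u=N\langle D^*u,\psi^*\rangle+o\{(u'Hu)^{1/2}\}.
$$

The event $\Omega$ and the design bounds are $\mathcal Z$-measurable. Given $\mathcal Z$, the leading term is a sum of independent centred variables with total variance $(1+o(1))u'Hu$. By (6) and (10), its Lyapunov ratio is $O(\sqrt{B/n})=o(1)$. Lyapunov's theorem and (20) give the normal limit.

*Selection of $\rho$.* The fit with $\rho$ free satisfies $\iota|\hat\rho-\rho^o|\le\lambda/2$. If $\chi=s$, this follows from the $O(r)$ bound for large $K$. Without feedback, (18) and (20) give $\iota^2(H^{-1})_{\rho\rho}=O(1/n)$, and the bound follows from normality and $L\to\infty$. Since $|\hat\beta_2|/\iota\to1$, Assumption L2 implies that Step 2 retains $\rho$ exactly when $\rho^o\ne0$. The final estimator thus has the properties in (c) and (d).

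*Removing $\varepsilon$.* For fixed tuning constants, all conclusions hold up to probability $\varepsilon+o(1)$. The data-generating process was allowed to vary with $T$. The $o(1)$ terms are therefore uniform over processes that share $C_0$, the sequences $p,s,\tau,\delta_T,\chi$, and lower bounds on the divergence rates in L1 and L2. Use the constants for $\varepsilon=1/i$ when $T_i\le T<T_{i+1}$, with $T_i$ increasing fast enough. This proves the theorem. ∎

### A.5 Lower bounds: Proofs

**Proof of Theorem 3.** By (6), $R(y;\eta+f)\le e^{C|f|}R(y;\eta)$. Taylor's theorem and the zero mean of the score then give

$$
\mathrm{KL}(\mathrm{GPD}_\eta\,\|\,\mathrm{GPD}_{\eta+f})\le C|f|^2e^{C|f|}. \tag{21}
$$

*(a)* We use Fano's method, as Wainwright (2009) does for independent designs. Write $\bar\beta=\kappa\underline\beta(\phi)$. Assumption M.4 holds because

$$
s\bar\beta^2\bar d_j^2\le sL(\log T+sL)/n\to0.
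$$

Take $s$ disjoint cells of $p'=\lfloor p/s\rfloor$ predictors, and form $S$ by drawing one predictor uniformly from each cell. Fix a set $A$. If $|A\triangle S|\le s/2$, then $|A|\le3s/2$ and $|S\setminus A|\le s/2$. At most $2^{3s/2}(p')^{s/2}$ sets $S$ qualify. Fano's inequality bounds the average success probability by

$$
\frac{\mathcal I+\log2}{(s/2)\log(p'/8)}, \tag{22}
$$

where $\mathcal I=I(S;y\mid\mathcal Z)$ is the conditional mutual information. It suffices to prove $\mathcal I\le C(\kappa sL+1)$. Put $f_t=\bar\beta\sum_{j\in S}z_{j,t-1}$.

If $1-\phi\ge sL/T$, then $f_t$ is Gaussian with variance at most $s\bar\beta^2/(1-\phi)\le2\kappa^2sL/n$. Mutual information is at most the average divergence from any reference law. Taking the law with zero slopes, (21) gives $\mathcal I\le C\kappa^2sL$.

If $1-\phi<sL/T$, divide time into $B'=\lceil\kappa sL\rceil$ nearly equal blocks with first dates $t_l$. Put

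$$
\varsigma^2=s\bar\beta^2T/B'\le2\kappa sL/n,\qquad W_l=\lfloor f_{t_l}/\varsigma\rfloor.
$$

We have $W_1=0$, and by (7) the integers $W_{l+1}-W_l$ have bounded second moments. The vector $W$ therefore has entropy at most $CB'$.

Given $W$ and $\mathcal Z$, use the reference law whose index is $\varsigma W_l$ on block $l$. Since $|f_t-\varsigma W_l|\le|f_t-f_{t_l}|+\varsigma$, (7) and (21) give

$$
\mathcal I\le CB'+I(S;y\mid W,\mathcal Z)\le C(B'+n\varsigma^2)\le C(\kappa sL+1).
$$

The denominator in (22) is eventually at least $c_*sL/4$, which proves (a).

*(b)* By (2), the two log-scales differ by a centred Gaussian variable with variance at most $C(\rho^o\iota)^2$. By (21), the divergence between the two laws of the sample is at most $Cn(\rho^o\iota)^2=O(1)$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. This sum is therefore bounded away from zero. ∎
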